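# Minimax robust estimation in partially linear errors-in-variables models with spherical errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco and Spano (2017) proved that a robust three-step estimator in the partially linear errors-in-variables model is consistent under conditional symmetry and smoothness assumptions. A different family of estimators is introduced, based on pairwise comparisons of orthogonal residuals of differenced data. The errors are spherically symmetric, but no moments, densities or symmetric covariates are required. In fixed dimension, the smooth members of the family are strongly consistent for every measurable nonparametric component, under a condition that is necessary for identification. Under a small-ball condition on the covariates, and provided the sampling error, the fraction of adversarial outliers and the roughness of the nonparametric component are small enough, a finite-sample error bound is proved that also covers sparse slopes in high dimension. For fixed designs with distinct points, and slopes that may have two or more nonzero coordinates, this bound is shown to be minimax up to universal constants.

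*Keywords:* Adversarial contamination; Differencing; Minimax rates; Orthogonal regression; Spherical symmetry

## 1. Introduction

A partially linear model lets some covariates act through an interpretable slope, while the effect of another is left unspecified. In applications the linear covariates are often recorded with error, and some records may be grossly wrong. The partially linear errors-in-variables (PLEV) model accounts for the first difficulty by assuming that we observe $(y_i,v_i,t_i)$, $1\le i\le n$, where

$$y_i=\beta^{\mathrm T}x_i+g(t_i)+e_i,\qquad v_i=x_i+e_{xi},\tag{1}$$

with $x_i\in\mathbb R^p$ and $t_i\in\mathbb R$. Throughout, the errors $\epsilon_i=(e_i,e_{xi})$ are i.i.d., independent of the covariates and spherically symmetric in $\mathbb R^{p+1}$. Their distribution is otherwise unknown.

Liang et al. (1999) studied least squares methods for PLEV models. He and Liang (2000) proved asymptotic normality of orthogonal regression quantiles, in fixed dimension and without outliers. For the linear model, robust proposals are due to Zamar (1989), Fekri and Ruiz-Gazen (2004) and Hu and Cui (2009), among others. Bianco and Spano (2017) combined robust orthogonal regression with robust smoothing, and their Theorem 3.1 gives strong consistency without moments. It requires symmetric conditional distributions of $y$ and of each coordinate of $v$ given $t$, uniformly consistent smoothers, and a continuous, Fisher-consistent regression functional. It provides no rate and makes no allowance for contamination.

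Sharp finite-sample results exist for neighbouring problems. Belloni et al. (2017) obtained the rate $(1+\|\beta\|)\sqrt{s\log p/n}$ for $s$-sparse slopes in the linear errors-in-variables model, and a nearly matching lower bound. Their estimator is computable in polynomial time and does not need sphericity, but it requires sub-Gaussian errors with estimable variances and clean data. Under contamination, Gao (2020) obtained minimax rates for regression with exactly observed covariates. Chen et al. (2018) obtained them for scatter matrices and principal components; see also Novikov (2025). The scatter results concern elliptical observations, whereas the sum of a general latent vector and a spherical error is not elliptical.

In this paper we strengthen the theorem of Bianco and Spano in two ways, by means of a new estimator. First, we obtain strong consistency in fixed dimension under the sole condition that no nontrivial linear combination of $x$ is a function of $t$. This condition is necessary. Second, we determine the minimax error when a fraction $\alpha$ of the sample is replaced by an adversary. For $s$-sparse slopes with $\|\beta\|\le B$, where $B\ge1$ and $2\le s\le p$, and at confidence $1-\delta$, it is of order

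$$\frac D\lambda+B\,\frac\sigma\lambda\Big(1+\frac\sigma\lambda\Big)\left(\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}+\alpha\right).\tag{2}$$

Here $\sigma$ bounds a quantile of the errors, $\lambda$ measures the spread of $x$ given $t$, and $D$ bounds the increments of $g$ along a fixed design. The formula holds under the assumptions and smallness conditions of Corollary 4.1. The estimator attaining it needs only $s$, and so has no tuning parameter when $s=p$. To our knowledge, (2) is new even for the linear model $g=0$ with non-elliptical, heavy-tailed or contaminated data.

Several of our tools are borrowed. Differencing is used by Yatchew (1997) and Wang et al. (2011). Comparing fits through the sizes of their residuals is related to Pitman closeness and to the global depth of Mizera (2002), which Wellmann and Müller (2010) studied for orthogonal regression. The passage from pairwise tests to an estimator follows Birgé (2006) and Lugosi and Mendelson (2020), and the use of small-ball conditions follows Mendelson (2015). The main new ingredient is Lemma 3.2. It shows that, under every spherical error law, the true slope wins its comparison with any sufficiently distant rival, by a margin that is locally linear in their distance and free of the dimension.

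Section 2 defines the estimators. Section 3 contains the error bound and the consistency results, and Section 4 the lower bound. All proofs are in Appendix A.

## 2. Estimators

### 2.1. Classical approach

For $b\in\mathbb R^p$ write

$$\langle b\rangle=\sqrt{1+\|b\|^2},\qquad a(b)=(1,-b)/\langle b\rangle .$$

The orthogonal residual of $z=(y,v)$ from the hyperplane with slope $b$ is $a(b)^{\mathrm T}z$. Total least squares minimizes the sum of squared orthogonal residuals, after smoothed versions of $y$ and $v$ have been subtracted. The procedure of Bianco and Spano (2017) makes both stages robust. However, robust location functionals are not linear, so subtracting them need not remove $g$. This is the reason for their symmetry assumption.

### 2.2. Proposal

We use differences instead of smoothers, and comparisons instead of a loss function. For $\tau\ge0$ consider the score

$$\psi_\tau(u)=\frac{u}{\tau+|u|},\qquad \psi_0(u)=\operatorname{sign}(u),\quad\psi_0(0)=0 .$$

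For $b\ne b'$, the vectors

$$m_\pm(b,b')=\frac{a(b')\pm a(b)}{\|a(b')\pm a(b)\|}$$

are orthonormal. The product $(m_+^{\mathrm T}z)(m_-^{\mathrm T}z)$ is positive exactly when $b$ leaves a smaller absolute orthogonal residual than $b'$. Let $\Theta_s$ be the set of vectors of $\mathbb R^p$ with at most $s$ nonzero coordinates, $1\le s\le p$, and let

$$\varrho(b,b')=\frac{\|b-b'\|}{\max(\langle b\rangle,\langle b'\rangle)} .$$

- **Step 1.** Relabel the sample so that $t_1\le\dots\le t_n$, breaking ties by the original index. Put $N=n-1$ and $\Delta_i=(y_{i+1}-y_i,\,v_{i+1}-v_i)$, $1\le i\le N$.

- **Step 2.** For $b\ne b'$ compute
$$S(b,b')=\frac1N\sum_{i=1}^N\psi_\tau(m_+^{\mathrm T}\Delta_i)\,\psi_\tau(m_-^{\mathrm T}\Delta_i),$$
and set $S(b,b)=0$. Let $R(b)=\sup\{\varrho(b,b'):b'\in\Theta_s,\ S(b,b')\le0\}$ be the distance from $b$ to the farthest rival that it fails to beat. Define $\widehat\beta$ by minimizing $R$ over $\Theta_s$, in the sense made precise below.

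- **Step 3.** Given $t$, take the first block of $k$ consecutive observations that minimizes $\max_i|t_i-t|$. Let $\widehat g(t)$ be the median of $y_i-\widehat\beta^{\mathrm T}v_i$ over this block.

Since the infimum of $R$ may not be attained, Step 2 needs a convention. We have $S(b',b)=-S(b,b')$, and hence $\varrho(b,b')\le\max\{R(b),R(b')\}$. Also, since $\langle b\rangle\le\langle b'\rangle+\|b-b'\|$,

$$\varrho(b,b')\le\rho<1\quad\Longrightarrow\quad\|b-b'\|\le\frac{\rho\,\langle b'\rangle}{1-\rho}.\tag{3}$$

Thus, if $\inf R<1$, minimizing sequences are bounded, and each of their limit points $b\in\Theta_s$ satisfies

$$\varrho(b,b')\le R(b')\quad\text{for all }b'\in\Theta_s.\tag{4}$$

The solutions of (4) in $\Theta_s$ then form a nonempty compact set, and $\widehat\beta$ is its lexicographically first point. If $\inf R\ge1$, we put $\widehat\beta=0$. The resulting map is semialgebraic in the data, and therefore measurable.

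## 3. Consistency

We first regard $t_1\le\dots\le t_n$, $n\ge2$, as fixed, and $x_1,\dots,x_n$ as independent but not necessarily identically distributed. An i.i.d. sample is covered by conditioning on the $t_i$. We assume that $\beta\in\Theta_s$, and that the following conditions hold for some $\sigma,\lambda>0$, $\kappa\in(0,1]$ and $D\ge0$.

**A1.** $P(|e_1|\le\sigma)\ge3/4$.

**A2.** For every unit vector $u$ with at most $2s$ nonzero coordinates,
$$\frac1N\sum_{i=1}^NQ_i(u)\le1-\kappa,\qquad\text{where } Q_i(u)=\sup_{m\in\mathbb R}P(|u^{\mathrm T}x_i-m|<\lambda).$$

**A3.** $N^{-1}\sum_{i=1}^N\{g(t_{i+1})-g(t_i)\}^2\le D^2$.

Every error law satisfies A1 for some $\sigma$. Condition A2 replaces a lower bound on the conditional covariance of $x$. It holds with $\kappa=3/4$ and $\lambda=1/(8M)$ if the variables $u^{\mathrm T}x_i$ have densities bounded by $M$, and it also allows discrete covariates.

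As for A3, say that $g$ has *finite 2-variation* if its sums of squared increments along increasing sequences are bounded by some $V^2$. Then $D=V/\sqrt N$ is admissible for every design. This covers functions of bounded variation, and Hölder functions of order $1/2$ on a bounded interval.

We consider two choices of the score:

**(a)** $\tau=0$, when $\kappa>1/2$;

**(b)** $\sigma/K\le\tau\le\sigma$ for some $K\ge1$, with any $\kappa>0$.

An *$\alpha$-contamination* of the sample is obtained by replacing at most $\alpha n$ triples $(y_i,v_i,t_i)$ with arbitrary values, which may depend on the whole sample. For $0<\delta<1/2$ put

$$r=\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}+\alpha,\qquad\omega=\frac\sigma\lambda\Big(1+\frac\sigma\lambda\Big).$$

The error bound rests on three lemmas. Let $(U,U')$ be the first two coordinates of $\epsilon_2-\epsilon_1$, and define

$$G(\mu,\nu)=E\,\psi_\tau(\mu+U)\,\psi_\tau(\nu+U').$$

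**Lemma 3.1.** *The function $G$ is odd in each argument. On $[0,\infty)^2$ it is nonnegative and nondecreasing in each argument. Under A1, the following hold for $\mu,\nu>0$.*

*(i) If $\tau=0$, then $G(\mu,\nu)\ge\psi_\sigma(\mu)\psi_\sigma(\nu)/16$, and $G(A\mu,A\nu)\le25A^2G(\mu,\nu)$ for all $A\ge1$.*

*(ii) If $\sigma/K\le\tau\le\sigma$, then $\pi_0\psi_\tau(\mu)\psi_\tau(\nu)\le G(\mu,\nu)\le\psi_\tau(\mu)\psi_\tau(\nu)$, where $\pi_0=1/\{1024(1+K)^2\}$.*

**Lemma 3.2.** *Assume A1–A3 and either (a) or (b). There are constants $c_0,c_1,C_1>0$, depending only on $\kappa$ and, in case (b), on $K$, with the following property. In case (b) suppose that $D\le c_0\sigma\langle\beta\rangle$. If $b\in\Theta_s\setminus\{\beta\}$ and*

$$q:=\frac{\|b-\beta\|}{\langle b\rangle}\ge\frac{C_1D}{\lambda\langle\beta\rangle},$$

*then, for the uncontaminated sample, $E\,S(\beta,b)\ge c_1\psi_\sigma(\lambda)\psi_\sigma(q\lambda)$.*

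**Lemma 3.3.** *Let $\widetilde S$ denote the statistic $S$ computed from a contaminated sample. For a universal constant $C_2$, with probability at least $1-\delta$,*

$$|\widetilde S(\beta,b)-E\,S(\beta,b)|\le C_2r$$

*simultaneously for all $b\in\Theta_s$, all $\tau\ge0$ and all $\alpha$-contaminations.*

**Theorem 3.1.** *Assume that $\beta\in\Theta_s$, that A1–A3 hold, and that $\tau$ is as in (a) or (b). There are $c,C>0$, depending only on $\kappa$ and, in case (b), on $K$, with the following property. Suppose that*

$$(1+\sigma/\lambda)^2\,r\le c,\qquad D\le c\lambda\langle\beta\rangle,$$

*and in case (b) also that $D\le c\sigma\langle\beta\rangle$. Then, with probability at least $1-\delta$, the estimator computed from any $\alpha$-contamination of the sample satisfies*

$$\|\widehat\beta-\beta\|\le C\Big(\frac D\lambda+\langle\beta\rangle\,\omega\,r\Big).$$

The effect of the outliers is thus linear in $\alpha$, with a coefficient free of $p$, whatever their leverage. Because Lemma 3.3 is uniform in $\tau$, a data-driven $\tau$ may be used whenever it falls in the range (b).

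We now return to the structural setting of Bianco and Spano (2017), in which $p$ is fixed and the $(x_i,t_i)$ are i.i.d. copies of $(x,t)$. Consider the condition

**I.** There is no $u\ne0$ such that $u^{\mathrm T}x$ is almost surely equal to a function of $t$.

**Theorem 3.2.** *Let $g$ be any Borel function, and compute $\widehat\beta$ with $s=p$ and any fixed $\tau>0$.*

*(i) Under I, $\widehat\beta\to\beta$ almost surely, even if $o(n)$ observations are replaced arbitrarily.*

*(ii) Under I, if $g$ has finite 2-variation, then $\sqrt n(\widehat\beta-\beta)=O_P(1)$, even if $O(\sqrt n)$ observations are replaced arbitrarily.*

*(iii) If I fails, another model of the form (1), with a different slope, gives the same law of $(y,v,t)$. No estimator is consistent under both.*

Part (i) uses none of the assumptions H1–H6 of Bianco and Spano. In particular, $t$ need not have a density, and the law of $x$ given $t$ may be skewed and may vary discontinuously with $t$. Symmetry is not needed for the nonparametric component either.

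**Corollary 3.1.** *In the setting of Theorem 3.2, assume that I holds, that $g$ is continuous and that the sample is uncontaminated. Let $\mathbf C$ be a compact subset of the support of $t$. Suppose that the conditional laws of $x$ given $t$ are tight as $t$ ranges over a neighbourhood of $\mathbf C$. If $k/\log n\to\infty$ and $k/n\to0$, then $\sup_{\mathbf C}|\widehat g-g|\to0$ almost surely.*

## 4. Minimax optimality

Fix a design $t_1<\dots<t_n$. Let $\mathcal P$ be the set of models (1) that satisfy A1–A3 with $\kappa=3/4$ and given $\sigma,\lambda,D$, and in which $\beta\in\Theta_s$ and $\|\beta\|\le B$. We suppose that either $2\le s\le p$ and $B\ge1$, or $s=B=1$.

**Theorem 4.1.** *There is a universal $c>0$ with the following property. For every $\delta\le1/16$ and every estimator $\widetilde\beta$, there are a model in $\mathcal P$ and a possibly randomized $\alpha$-contamination under which*

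$$P\Big(\|\widetilde\beta-\beta\|\ge c\min\Big\{B,\ \frac D\lambda+B\omega r\Big\}\Big)\ge\delta .$$

Together with case (a) of Theorem 3.1, this gives the following.

**Corollary 4.1.** *Let $\delta\le1/16$, $(1+\sigma/\lambda)^2r\le c$ and $D\le c\lambda$, for a small universal $c$. The smallest error that can be guaranteed with probability $1-\delta$, uniformly over $\mathcal P$ and over $\alpha$-contaminations, lies between two universal multiples of (2). The estimator with $\tau=0$ attains this order without knowledge of $\sigma,\lambda,D,B,\alpha$ or $\delta$.*

The lower bound uses only Gaussian errors. Hence arbitrary spherical errors, with or without moments, cost no more than a constant factor over Gaussian ones. When $t_i=i/n$, the corollary also holds with A3 replaced by $|g(t)-g(t')|\le L|t-t'|^\gamma$, $0<\gamma\le1$, and with $D=Ln^{-\gamma}$; see the end of the proof of Theorem 4.1.

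These results concern the new estimator, and give no rate for that of Bianco and Spano. We do not derive a limiting distribution. Nor do we provide an efficient algorithm, so for large $p$ the proposal is, like the depth estimators of Chen et al. (2018), mainly of theoretical interest.

## Appendix A

**Proof of Lemma 3.1.** The vector $\epsilon_2-\epsilon_1$ is spherical, so the law of $(U,U')$ is unchanged when either coordinate changes sign. Averaging over the four sign patterns gives

$$G(\mu,\nu)=E\,\bar\psi(\mu,U)\,\bar\psi(\nu,U'),\qquad\bar\psi(\mu,u)=\tfrac12\{\psi_\tau(\mu+u)+\psi_\tau(\mu-u)\}.\tag{A.1}$$

Since $\bar\psi$ is odd and nondecreasing in $\mu$, the first assertions follow.

Next we use a cell-counting argument, of the kind that underlies the inequalities of Alon and Yuster (1995). Write $(U,U')=W_2-W_1$, where $W_j$ consists of the first two coordinates of $\epsilon_j$. Partition the plane into half-open $\mu\times\nu$ rectangles indexed by $j\in\mathbb Z^2$, and let $p_j$ be their probabilities under the law of $W_1$. By A1, the square $[-\sigma,\sigma]^2$ has probability at least $1/2$. It meets at most $4(1+\sigma/\mu)(1+\sigma/\nu)$ rectangles. By the Cauchy–Schwarz inequality,

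$$P(|U|<\mu,|U'|<\nu)\ge\sum_jp_j^2\ge\tfrac1{16}\psi_\sigma(\mu)\psi_\sigma(\nu).\tag{A.2}$$

Moreover, for $A\ge1$,

$$P(|U|\le A\mu,|U'|\le A\nu)\le\sum_{\|j-j'\|_\infty\le\lceil A\rceil}p_jp_{j'}\le(2\lceil A\rceil+1)^2\sum_jp_j^2\le25A^2\sum_jp_j^2 .$$

When $\tau=0$, we have $1\{|u|<\mu\}\le\bar\psi(\mu,u)\le1\{|u|\le\mu\}$, and (i) follows.

When $\tau>0$, we have $\bar\psi(\mu,u)=\frac12\int_{u-\mu}^{u+\mu}\psi_\tau'$. As $\psi_\tau'$ is even and decreasing on $[0,\infty)$, this is at most $\psi_\tau(\mu)$, which gives the upper bound in (ii). For $|u|\le\tau$,

$$\bar\psi(\mu,u)\ge\tfrac12\{\psi_\tau(|u|+\mu)-\psi_\tau(|u|)\}=\frac{\tau\mu}{2(\tau+|u|)(\tau+|u|+\mu)}\ge\frac{\psi_\tau(\mu)}8 .$$

By (A.2), $P(|U|<\tau,|U'|<\tau)\ge1/\{16(1+K)^2\}$. The lower bound now follows from (A.1). ∎

**Proof of Lemma 3.2.** Write $\Delta_i=\xi_i+\epsilon_{i+1}-\epsilon_i$, where

$$\xi_i=\big(\beta^{\mathrm T}(x_{i+1}-x_i)+g(t_{i+1})-g(t_i),\ x_{i+1}-x_i\big).$$

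Put $u=(\beta-b)/\|\beta-b\|$ and

$$d_i=a(\beta)^{\mathrm T}\xi_i=\frac{g(t_{i+1})-g(t_i)}{\langle\beta\rangle},\qquad w_i=a(b)^{\mathrm T}\xi_i=q\,u^{\mathrm T}(x_{i+1}-x_i)+\frac{\langle\beta\rangle}{\langle b\rangle}d_i .$$

The $d_i$ are not random. Conditioning on $x_{i+1}$ shows that

$$P(|w_i|<q\lambda)\le Q_i(u),\tag{A.3}$$

and A2 applies to $u$.

Let $k_\pm=\|a(b)\pm a(\beta)\|$. Since $m_+$ and $m_-$ are orthonormal and the errors are spherical, the conditional expectation of the $i$th summand of $S(\beta,b)$, given the covariates, is exactly

$$T_i=G\Big(\frac{w_i+d_i}{k_+},\frac{w_i-d_i}{k_-}\Big).$$

Define the nondecreasing function $H(z)=G(z/k_+,z/k_-)$, $z\ge0$. If $|w_i|\ge|d_i|$, then $T_i\ge0$. Otherwise $|w_i\pm d_i|\le2|d_i|$. Therefore, for any $\ell>0$ and with $A_i=4|d_i|/\ell$,

$$T_i\ge-H(A_i\ell/2)\ \text{ always},\qquad T_i\ge H(\ell/2)\ \text{ if }|w_i|\ge\ell\text{ and }A_i\le1.\tag{A.4}$$

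By A3, $N^{-1}\sum_iA_i^2\le\bar A^2$, where $\bar A=4D/(\ell\langle\beta\rangle)$.

We also need a bound on $k_\pm$. Let $\theta$ be the angle between $a(b)$ and $a(\beta)$. Then

$$k_+^2+k_-^2=4,\qquad k_+k_-=2\sin\theta,\qquad\sin\theta\le\Big\|a(b)-\frac{\langle\beta\rangle}{\langle b\rangle}a(\beta)\Big\|=q .$$

So the larger of $k_\pm$ lies in $[\sqrt2,2]$, and the smaller is at most $2q$. Consequently, for $0<\tau'\le\sigma$,

$$\psi_{\tau'}\Big(\frac{q\lambda}{2k_+}\Big)\psi_{\tau'}\Big(\frac{q\lambda}{2k_-}\Big)\ge\psi_\sigma\Big(\frac\lambda4\Big)\psi_\sigma\Big(\frac{q\lambda}4\Big)\ge\frac{\psi_\sigma(\lambda)\psi_\sigma(q\lambda)}{16}.\tag{A.5}$$

*Case (a).* Take $\ell=q\lambda$. If $A_i\le1$, then (A.3) and (A.4) give $ET_i\ge\{1-2Q_i(u)\}H(\ell/2)$. If $A_i>1$, then Lemma 3.1(i) gives $ET_i\ge-25A_i^2H(\ell/2)$. In both cases,

$$ET_i\ge\{1-2Q_i(u)-26A_i^2\}H(\ell/2).$$

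Averaging over $i$ yields $ES(\beta,b)\ge(2\kappa-1-26\bar A^2)H(\ell/2)$. Since $\bar A\le4/C_1$, the first factor is at least $\kappa-1/2$ for large $C_1$. By Lemma 3.1(i) and (A.5), $H(\ell/2)\ge\psi_\sigma(\lambda)\psi_\sigma(q\lambda)/256$.

*Case (b).* Take $\ell=\min(q\lambda,\tau)$ and $F(z)=\psi_\tau(z/k_+)\psi_\tau(z/k_-)$, so that $\pi_0F\le H\le F$. For $A,z\ge0$ we have $\psi_\tau(Az)\le\max(A,1)\psi_\tau(z)$. If $z\le\tau$, we also have $\psi_\tau(Az)\le Az/\tau\le2A\psi_\tau(z)$. Apply the second inequality to the factor with the larger of $k_\pm$, and the first to the other factor. This gives

$$F(A\ell/2)\le2(A+A^2)F(\ell/2).$$

By (A.3), (A.4) and the inequality $1\{A_i>1\}\le A_i^2$,

$$ET_i\ge\big[\pi_0\{1-Q_i(u)-A_i^2\}-2(A_i+A_i^2)\big]F(\ell/2).$$

For large $C_1$ and small $c_0$ we have $\bar A\le\pi_0\kappa/10$. Averaging then yields

$$ES(\beta,b)\ge(\pi_0\kappa-5\bar A)F(\ell/2)\ge\tfrac12\pi_0\kappa\,F(\ell/2).$$

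If $\ell=q\lambda$, we conclude by (A.5). If $\ell=\tau$, then $F(\ell/2)\ge\psi_\tau(\tau/4)^2=1/25\ge\psi_\sigma(\lambda)\psi_\sigma(q\lambda)/25$. ∎

**Proof of Lemma 3.3.** We use the following standard inequality, which results from symmetrization, chaining and bounded differences (Boucheron et al., 2013, Chapters 6 and 13). Let $X_1,\dots,X_M$ be independent, not necessarily identically distributed, and let $\mathcal A$ be a class of sets of VC dimension at most $d$, $d\ge1$. For $z>0$, with probability at least $1-e^{-z}$,

$$\sup_{A\in\mathcal A}\Big|\sum_{i=1}^M\{1_A(X_i)-P(X_i\in A)\}\Big|\le C\sqrt{M(d+z)} .$$

For every $\tau\ge0$,

$$\psi_\tau(u)=\int_0^1\big[1\{\psi_\tau(u)>z\}-1\{\psi_\tau(u)<-z\}\big]\,dz,$$

and the sets in this formula are open half-lines. Hence the summand of $S(\beta,b)$ is an average of signed sums of four indicators, each of an intersection of two open half-spaces.

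If the support of $b$ lies in a given set of size $s$, these half-spaces involve at most $2s+1$ fixed coordinates. Their pairwise intersections form a class of VC dimension $O(s)$. The $\Delta_i$ with odd $i$ are independent, and so are those with even $i$. A union bound over the two parities and the at most $(ep/s)^s$ supports shows that, with probability at least $1-\delta$,

$$\sup_{b,\tau}|S(\beta,b)-ES(\beta,b)|\le C(r-\alpha).$$

It remains to account for the contamination. A pair of consecutive observations stays consecutive unless one of its members is replaced or a new point is inserted between them. Thus at most $3\alpha n$ of the $N$ differences are changed. The summands lie in $[-1,1]$, so $|\widetilde S-S|\le6\alpha n/N\le12\alpha$. ∎

**Proof of Theorem 3.1.** We work on the event of Lemma 3.3. Put $\eta=C_2(1+\sigma/\lambda)r/c_1$ and

$$\rho=\frac{C_1D}{\lambda\langle\beta\rangle}+\frac{2\sigma\eta}\lambda .$$

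For small $c$, we have $\eta\le1/2$ and $\rho\le1/2$, and Lemma 3.2 applies.

Let $b\in\Theta_s$ satisfy $\varrho(\beta,b)>\rho$. Then $q>\rho$, so $\psi_\sigma(q\lambda)>\psi_\sigma(2\sigma\eta)\ge\eta$. As $\psi_\sigma(\lambda)=(1+\sigma/\lambda)^{-1}$, Lemmas 3.2 and 3.3 give

$$\widetilde S(\beta,b)>\frac{c_1\eta}{1+\sigma/\lambda}-C_2r=0 .$$

Hence $R(\beta)\le\rho<1$ for the contaminated sample. By (4), $\varrho(\widehat\beta,\beta)\le\rho$, and (3) gives $\|\widehat\beta-\beta\|\le2\rho\langle\beta\rangle$. This is the asserted bound. ∎

**Proof of Theorem 3.2.** Choose $\sigma\ge\tau$ satisfying A1 and put $K=\sigma/\tau$, so that (b) holds.

We first show that, under I, there are constants $\lambda,\kappa>0$ such that almost surely A2 holds for all large $n$. Let

$$Q(t;u,\lambda)=\sup_mP(|u^{\mathrm T}x-m|<\lambda\mid t).$$

The supremum may be taken over rational $m$, so $Q$ is measurable. For a unit vector $u$, the conditional law of $u^{\mathrm T}x$ is nondegenerate with positive probability. Hence $EQ(t;u,2\lambda_u)\le1-3\kappa_u$ for some $\lambda_u,\kappa_u>0$. Choose $M_u>0$ with $P(\|x\|>M_u)\le\kappa_u$. If $\|u'-u\|<\lambda_u/M_u$, then

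$$Q(t;u',\lambda_u)\le Q(t;u,2\lambda_u)+P(\|x\|>M_u\mid t).$$

The right-hand side does not depend on $u'$ and has expectation at most $1-2\kappa_u$. Cover the unit sphere by finitely many such neighbourhoods, and apply the strong law of large numbers for each. This proves the claim, with $\lambda$ and $\kappa$ the smallest of the corresponding $\lambda_u$ and $\kappa_u$.

(i) Fix $\eta>0$. There is a step function $g_0$ with finitely many jumps such that $P(|g(t)-g_0(t)|>\eta)<\eta$. Let $g_1=g$ where $|g-g_0|\le\eta$, and $g_1=g_0$ elsewhere. Consider the sample generated by (1) with $g_1$ in place of $g$, and with the same covariates and errors. If $V$ is the total variation of $g_0$, this sample satisfies A3 with $D=2\eta+V/\sqrt N$. Almost surely, for large $n$, the observed sample is a $2\eta$-contamination of it, even after $o(n)$ further replacements.

For small $\eta$, apply Theorem 3.1 conditionally on $(t_i)_{i\ge1}$, with $\delta=n^{-2}$. The Borel–Cantelli lemma gives $\limsup\|\widehat\beta-\beta\|\le C'\eta$ almost surely, where $C'$ does not depend on $\eta$. Let $\eta\to0$ along a sequence.

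(ii) Apply Theorem 3.1 conditionally on the $t_i$, with $\delta$ fixed, $D=V/\sqrt N$ and $\alpha=O(n^{-1/2})$.

(iii) If $u^{\mathrm T}x=h(t)$ almost surely, then $(\beta+u,g-h)$ and $(\beta,g)$ produce the same observations. ∎

**Proof of Corollary 3.1.** We have

$$y_i-\widehat\beta^{\mathrm T}v_i=g(t_i)+e_i^*+(\beta-\widehat\beta)^{\mathrm T}v_i,$$

where $e_i^*=e_i-\beta^{\mathrm T}e_{xi}$ has the law of $\langle\beta\rangle e_i$. Fix $\eta>0$. A coordinate of a spherical vector of dimension at least two has $0$ in its support. Therefore $P(e_i^*\ge\eta)=P(e_i^*\le-\eta)=1/2-2\theta$ for some $\theta>0$. By tightness, choose $M$ with $P(\|v\|>M\mid t)\le\theta$ on a neighbourhood of $\mathbf C$.

Condition on the $t_i$ and consider a block of $k$ consecutive observations inside this neighbourhood. By Hoeffding's inequality, except with probability $2e^{-2k\theta^2}$, both of the following hold:

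- more than half of the block satisfies $e_i^*<\eta$ and $\|v_i\|\le M$;
- more than half of the block satisfies $e_i^*>-\eta$ and $\|v_i\|\le M$.

There are at most $n$ blocks, and $\sum_nne^{-2k\theta^2}<\infty$. So almost surely, for large $n$, both statements hold for all such blocks.

For any $h>0$, the set $\mathbf C$ is covered by finitely many intervals of length $h$ and positive probability. Since $k/n\to0$, the block used for $\widehat g(t)$ therefore shrinks to $t$, uniformly on $\mathbf C$ and almost surely. By continuity of $g$,

$$\sup_{\mathbf C}|\widehat g-g|\le\eta+M\|\widehat\beta-\beta\|+o(1).$$

Theorem 3.2(i) completes the proof. ∎

**Proof of Theorem 4.1.** It suffices to prove the bound separately for each of the four terms that make up (2), truncated at $B$, and then to take the largest. Throughout, $\Lambda=6\lambda$ and the errors are $N(0,\sigma_0^2I)$ with $\sigma_0=\sigma/2$, so that A1 holds. We use the inequalities of Fano, Pinsker and Bretagnolle–Huber (Tsybakov, 2009, Chapter 2).

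*A Gaussian family.* As in lower bounds for principal subspaces (Vu and Lei, 2013), we rotate a Gaussian law. Take $g=0$.

- If $s\ge2$, let $\beta_0=(0,\dots,0,B/2)$ and $(s',p')=(s-1,p-1)$.
- If $s=1$, let $\beta_0=0$ and $(s',p')=(1,p)$.

Let $h\in\mathbb R^p$ have $\|h\|\le1/4$ and at most $s'$ nonzero coordinates, all among the first $p'$. Put $\beta_h=\beta_0+\langle\beta_0\rangle h$. Then $\beta_h\in\Theta_s$, $\|\beta_h\|\le B$ and $\|\beta_h-\beta_{h'}\|\ge B\|h-h'\|/2$.

For $h\ne0$, the unit vector $f=(0,h/\|h\|)$ is orthogonal to $a(\beta_0)$, and $a(\beta_h)$ is proportional to $a(\beta_0)-\|h\|f$. Let $O_h$ be the rotation in the plane of $a(\beta_0)$ and $f$ that takes $a(\beta_0)$ to $a(\beta_h)$, and let $O_0=I$. The angle $\theta$ of $O_h$ satisfies $\tan\theta=\|h\|$.

Let $x\sim N(0,\Lambda^2I)$ and $\xi=(\beta_0^{\mathrm T}x,x)$. Since $O_h\xi$ is orthogonal to $a(\beta_h)$, it equals $(\beta_h^{\mathrm T}x_h,x_h)$ for some $x_h$. Moreover,

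$$O_h\xi-\xi=\frac{h^{\mathrm T}x}{\|h\|}\,(O_hf-f),\qquad\|O_hf-f\|\le\theta\le\tfrac14 .$$

So for every unit vector $u$, the variable $u^{\mathrm T}x_h$ is Gaussian with standard deviation at least $3\Lambda/4$. This gives A2 with $\kappa=3/4$. The model with slope $\beta_h$ and i.i.d. covariates distributed as $x_h$ therefore belongs to $\mathcal P$.

In this model $(y_i,v_i)$ has law $P_h=N(0,O_h\Sigma O_h^{\mathrm T})$, where $\Sigma$ is the covariance matrix of $\xi+\epsilon$. The vectors $a(\beta_0)$ and $f$ are eigenvectors of $\Sigma$, with eigenvalues $\sigma_0^2$ and $\sigma_0^2+\Lambda^2$. Hence, for a universal $C_3$,

$$\mathrm{KL}(P_h,P_0)=\frac{\Lambda^4\sin^2\theta}{2\sigma_0^2(\sigma_0^2+\Lambda^2)}\le\frac{C_3\|h\|^2}{\omega^2}.\tag{A.6}$$

*The confidence term.* Take $\|h\|=\min\{1/4,\,c\,\omega\sqrt{\log(1/\delta)/n}\}$. As $\delta\le1/16$, for small $c$ we get $n\,\mathrm{KL}(P_h,P_0)\le\log\{1/(4\delta)\}$. By the Bretagnolle–Huber inequality, under one of the two models the error is at least $B\|h\|/4$ with probability at least $\frac14e^{-n\mathrm{KL}(P_h,P_0)}\ge\delta$.

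*The dimension term.* The unit ball of $\mathbb R^{p'}$ contains $M$ vectors, each with at most $s'$ nonzero coordinates, at mutual distances at least $1/2$, with

$$\log M\ge c\,s'\log(ep'/s')\ge\frac c2\,s\log(ep/s).$$

For $p'<4s'$, this follows from a volume argument in $\mathbb R^{s'}$, which gives $M\ge2^{s'}$. For $p'\ge4s'$, normalize the vectors provided by Lemma 4.10 of Massart (2007). That lemma gives binary vectors with exactly $s'$ ones, mutual Hamming distances greater than $s'/2$, and $\log M\ge0.233\,s'\log(p'/s')$.

If $M<4$, then $s\log(ep/s)$ is bounded and the confidence term suffices. Otherwise, multiply the vectors by $\rho=\min\{1/4,\,c\,\omega\sqrt{\log M/n}\}$ and use them as values of $h$. For small $c$, (A.6) gives $n\,\mathrm{KL}(P_h,P_0)\le\frac14\log M$. By Fano's inequality, under one of these models the error is at least $B\rho/8$ with probability at least $1/4$.

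*The contamination term.* This is a coupling version of the two-point argument of Chen et al. (2018). Let $\alpha>0$ and take $\|h\|=\min(1/4,\,c\,\omega\alpha)$. For small $c$, Pinsker's inequality bounds the total variation distance between $P_h$ and $P_0$ by $\alpha/4$. Couple samples from the two laws optimally, observation by observation. By Markov's inequality, they differ in more than $\alpha n$ places with probability at most $1/4$. Outside this event, the adversary can turn the sample from $P_h$ into the sample from $P_0$. The two probabilities of an error of at least $B\|h\|/4$ therefore sum to at least $3/4$.

*The roughness term.* Let $b_*=\min\{B,D/(4\Lambda)\}$. For a sign $\pm$ and a fixed $\zeta\in[-\Lambda,\Lambda]^n$, consider the model

$$\beta=(\pm b_*,0,\dots,0),\qquad g(t_i)=\mp2b_*\zeta_i,\qquad x_{i1}=\zeta_i+\zeta_i' .$$

Here the $\zeta_i'$ are uniform on $[-\Lambda,\Lambda]$, the other coordinates of $x_i$ are $N(0,\Lambda^2)$, and all these variables are independent.

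The values $g(t_i)$ lie in an interval of length $4b_*\Lambda\le D$, so A3 holds. For a unit vector $u$, treat separately the cases $u_1^2\ge1/2$ and $u_1^2<1/2$. In both, the density of $u^{\mathrm T}x_i$ is at most $1/(\sqrt2\Lambda)$. Hence $Q_i(u)\le\sqrt2/6<1/4$, and the model belongs to $\mathcal P$.

Now draw the $\zeta_i$ independently and uniformly on $[-\Lambda,\Lambda]$. We have

$$y_i=\pm b_*(\zeta_i'-\zeta_i)+e_i,\qquad x_{i1}=\zeta_i+\zeta_i' .$$

Interchanging $\zeta_i$ and $\zeta_i'$ shows that the resulting law of the sample is the same for both signs. Therefore, for some sign and some $\zeta$, the error is at least $b_*$ with probability at least $1/2$. This completes the proof of the theorem.

Finally, suppose that $t_i=i/n$ and $D=Ln^{-\gamma}$ with $0<\gamma\le1$. The linear interpolants of the values $g(t_i)$ above satisfy

$$|g(t)-g(t')|\le D\min(1,n|t-t'|)\le L|t-t'|^\gamma .$$

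Conversely, every function in this Hölder class satisfies A3. This proves the assertion made after Corollary 4.1. ∎
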